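\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,hyperref}
\hypersetup{colorlinks,linkcolor={blue},citecolor={blue},urlcolor={red}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark*}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}

\title{Sharp Thresholds for Weak Identification in Peer Effects Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peer effects are usually estimated by two-stage least squares (2SLS), with the characteristics of friends of friends as instruments. On a single growing network with i.i.d.\ covariates, Wang and Jadbabaie obtained a convergence rate for this estimator when the network is nearly regular and has few triangles. They conjectured that on random graphs it fails once the degree $d$ reaches $\sqrt n$. We remove both restrictions, give a necessary and sufficient condition for consistency, and derive the limiting distribution. The conjectured threshold is correct, but the rescaled estimator remains asymptotically normal beyond it, for all $d=o(n)$. Among connected regular graphs the worst-case threshold is $n^{1/3}$. We also find the local minimax risk, with its exact constant, when the errors may be correlated. In that setting no estimator improves on these thresholds.
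\end{abstract}

\section{Introduction}
When friends behave alike, a researcher would like to know whether they respond to each other's behavior or to each other's characteristics. The network linear-in-means model separates the two channels:
\begin{equation}\label{eq:model}
Y=\alpha 1+X\beta+GX\delta+\rho GY+\varepsilon .
\end{equation}
Here $G$ is a row-normalized adjacency matrix, $\rho$ is the endogenous effect and $\delta$ is the contextual effect. The two effects are confounded under group interactions \citep{manski1993}. They are identified when $I,G,G^2$ are linearly independent and $\delta+\rho\beta\ne0$, because higher lags such as $G^2X$ can then serve as instruments for $GY$ \citep{bramoulle2009}.

Identification does not guarantee accurate estimation on one large network. \citet{wang2025} study i.i.d.\ covariates on networks whose degrees are all of order $d\to\infty$. They show that ordinary least squares (OLS) is biased and, in their Theorem~2, that 2SLS has error of order $1/\|G^2\|_F$. That theorem requires the ratio of triangles to closed walks of length four to be $o(1/d)$, which excludes strongly clustered networks. It also gives only a sufficient condition. They conjecture that 2SLS is inconsistent on random graphs with $d\gtrsim\sqrt n$, with a possibly non-normal limit, and they ask whether their rates are lower bounds for all estimators.

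This paper asks exactly when 2SLS works, and what happens when it does not. Our main assumption on the network is that $G$ and $(I-|\rho|G)^{-1}$ have bounded spectral norms. The network may be clustered, irregular, weighted or directed, and $\rho$ may be negative. The answers involve the quantity
\begin{equation}\label{eq:tau}
\tau=\min_{a,b\in\mathbb R}\Big\|\Big(I-\tfrac1n11^T\Big)(G^2-bG-aI)\Big\|_F ,
\end{equation}
which measures how far the network is from violating the linear independence condition.

Our main result, Theorem~\ref{thm:2sls}, gives an explicit deterministic index $r$ such that 2SLS is consistent for $\rho$ if and only if $|r|\to\infty$. It also gives a nondegenerate joint normal limit for the two network effects under a weaker condition. When $\delta+\rho\beta\ne0$, the index has order $\tau$ on regular graphs and on many others. This leads to the following thresholds.
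\begin{center}
\begin{tabular}{lccl}
\hline
Network & Order of $\tau^2$ & 2SLS consistent iff & In \citet{wang2025}\\
\hline
Worst connected regular graph & $n/d^3$ & $d\ll n^{1/3}$ & not covered\\
Erd\H{o}s--R\'enyi graph & $n/d^2$ & $d\ll n^{1/2}$ & necessity conjectured\\
Ring lattice & $n/d$ & $d\ll n$ & not covered\\
\hline
\end{tabular}
\end{center}
In the first and third rows $\|G^2\|_F^2$ has the same order $n/d$, so that norm does not determine the rate in general.

The failure differs from the classical weak instrument problem. On random graphs with $\sqrt n\lesssim d\ll n$ the estimator is inconsistent, yet it is asymptotically normal after rescaling, the usual confidence interval has correct coverage, and the first-stage $F$ statistic diverges. Finally, when the errors may be correlated, we show that $1/\tau$ is the best possible rate and that 2SLS with a slowly growing number of lags attains the best possible constant.

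Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} develops the general theory, and Section~\ref{sec:graphs} applies it to specific networks. Section~\ref{sec:minimax} treats optimality and Section~\ref{sec:conclusion} concludes. Auxiliary results are proved in the Appendix.

\subsection{Notation}
For matrices, $\langle F,F'\rangle=\Tr(F^TF')$, and $\|\cdot\|_F$ and $\|\cdot\|_2$ are the Frobenius and spectral norms. For vectors, $\|\cdot\|$ is the Euclidean norm. The symbols $\ll$, $\lesssim$ and $\asymp$ stand for $o$, $O$ and $\Theta$. Implied constants, and constants written $c$ or $C$, depend only on the constant $K$ below, on $\sigma_\varepsilon$ and on the law of $X_1$. We let $a\wedge b=\min(a,b)$.

\section{Related Work}\label{sec:related}
\citet{wang2025} is the closest work. We adopt their framework and their method of partialling out the exogenous regressors and comparing quadratic forms with traces. The new step is to orthogonalize the matrices $I,G,G^2$ before taking limits. All error terms can then be measured against $\tau$, which can be much smaller than $\|G^2\|_F$.

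\citet{hayes2024} also establish asymptotic collinearity under growing degrees, and give lower bounds on estimation error in terms of $\|G\|_F$. With i.i.d.\ errors, the covariance of $Y$ is informative about $\rho$. Quasi-maximum likelihood uses this information, and \citet{lee2004} shows that it can converge at rate $\sqrt{n/d}$ in collinear designs. Our lower bound concerns the case where the error covariance is unknown, and it does not conflict with these results.

\citet{gibbons2012} point out that spatial lags may be too collinear to be useful instruments. \citet{tchuente2019} links weak identification to transitivity and proposes regularization. \citet{canen2026} bound first-stage coefficients on Erd\H{o}s--R\'enyi graphs, starting from the unnormalized adjacency matrix, and adapt the Anderson--Rubin test to network instruments. To our knowledge, a necessary and sufficient condition for consistency has not been given, nor has the distribution of 2SLS beyond the threshold.

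Several ideas that we use are classical. The estimator is that of \citet{kelejian1998}. The best instrument under strong identification is due to \citet{lee2003}, and its approximation by a growing number of lags to \citet{kelejian2004}. Ratios of normal variables are the standard limits under weak instruments \citep{staiger1997}. For independent data, \citet{angrist2024} stress that the just-identified $t$-test is reliable when endogeneity is mild. Theorem~\ref{thm:wald} rests on a related mechanism.

\section{The Network Linear-in-Means Model}\label{sec:model}
\subsection{Asymptotic Framework}
For each $n$ we observe $X,Y\in\mathbb R^n$ satisfying \eqref{eq:model}, and a non-negative matrix $A$ with zero diagonal and row sums $d_i>0$. We set $G_{ij}=A_{ij}/d_i$ and $S=I-\rho G$. The network is deterministic except in Section~\ref{sec:er}. The parameter $\theta=(\alpha,\beta,\delta,\rho)$ may vary with $n$ unless we call it fixed.

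Let $W=(1,X,GX,GY)$ and $Z=(1,X,GX,G^2X)$. The OLS and 2SLS estimators are
\[
\hat\theta_{OLS}=(W^TW)^{-1}W^TY,\qquad \hat\theta=(Z^TW)^{-1}Z^TY .
\]
When an estimator is undefined we count its error as infinite. We write $M$ for the projection onto the orthogonal complement of $1,X,GX$.

\subsection{Regularity Assumptions}
\begin{assumption}[Errors]\label{a:err}
Given $X$, the $\varepsilon_i$ are independent with mean zero, variance $\sigma_\varepsilon^2>0$ and fourth moments at most $K$.
\end{assumption}
\begin{assumption}[Covariates]\label{a:cov}
The $X_i$ are i.i.d.\ from a fixed law with mean $\mu$, variance $\sigma^2>0$ and finite fourth moment. We put $V=X-\mu1$.
\end{assumption}
\begin{assumption}[Stability]\label{a:net}
$\|\theta\|\le K$, $|\rho|<1$, $\|G\|_2\le K$ and $\|(I-|\rho|G)^{-1}\|_2\le K$. In addition, $\tau>0$.
\end{assumption}
If $\tau=0$, then $Z$ is rank deficient for every $X$ and 2SLS does not exist. For symmetric $A$, the matrix $G$ is similar to a symmetric contraction through the square root of the degree matrix, so $\|G^j\|_2\le(\max_id_i/\min_id_i)^{1/2}$ for all $j$. The norm bounds therefore hold for every fixed $\rho\in(-1,1)$ on the \emph{near-regular} graphs of \citet{wang2025}, meaning simple undirected graphs with all degrees of the same order $d$. Their proofs also use independence of the errors. We do not assume that any network moment converges.

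\subsection{Network Quantities}
Let $\Pi=I-\frac1n11^T$, $B=\Pi G$ and $J=BS^{-1}$. Since $G1=1$, we have $\Pi G\Pi=\Pi G$ and $B^j=\Pi G^j$. For a matrix $F$, let $F^\perp$ be its component orthogonal to $\spn\{\Pi,B\}$. With $\ell=\Tr B/\Tr\Pi=-1/(n-1)$, define
\[
Q=B-\ell\Pi,\qquad R=(B^2)^\perp,\qquad T=(B^2S^{-1})^\perp=B^2S^{-1}-t_1B-t_0\Pi .
\]
The matrices $\Pi,Q,R$ are orthogonal and $\|R\|_F=\tau$. One can think of $R$ as the useful part of the instrument $G^2X$, and of $T$ as the useful part of the best instrument. Put
\[
s=\|Q\|_F,\qquad \lambda=\|B\|_2,\qquad \kappa=\delta+\rho\beta,\qquad \gamma=\beta+\kappa t_1 ,
\]
and define two indices of identification strength,
\begin{equation}\label{eq:r}
r=\frac{\kappa\sigma}{\sigma_\varepsilon}\,\frac{\langle R,T\rangle}{\tau},\qquad
\nu=\frac{|\kappa|\sigma}{\sigma_\varepsilon}\,\|T\|_F .
\end{equation}
By Cauchy--Schwarz, $|r|\le\nu$. The next proposition, proved in the Appendix, relates both to $\tau$.

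\begin{prop}\label{prop:net}
Under Assumption~\ref{a:net}:
\begin{itemize}
\item[(a)] $s^2=\|G\|_F^2+O(1)$, $\tau\le\lambda s$, $\|Q\|_2\le2\lambda$, $\|R\|_2\le6\lambda^2$, $|t_1|\lesssim\lambda$ and $|t_0|+\|T\|_2\lesssim1$.
\item[(b)] $\|T\|_F\asymp\tau$.
\item[(c)] If $|\rho|\lambda<1$, then $\langle R,T\rangle\ge\sqrt{1-\rho^2\lambda^2}\;\tau\|T\|_F$. If $\lambda\to0$, then $\|T-R\|_F=o(\tau)$.
\item[(d)] For $m\ge2$, the Frobenius distance from $T$ to $\spn\{\Pi,B,\dots,B^m\}$ is $O(\tau/m)$. Also, $\|T(\rho')-T(\rho)\|_F\lesssim|\rho'-\rho|\tau$ whenever $|\rho'-\rho|\le c$.
\end{itemize}
\end{prop}

\section{Weak Identification on General Networks}\label{sec:main}
Assumptions~\ref{a:err}--\ref{a:net} hold throughout this section. Since $S^{-1}(\beta I+\delta G)=\beta I+\kappa GS^{-1}$, the reduced form of \eqref{eq:model} gives
\begin{equation}\label{eq:dec}
\Pi GY=\gamma BV+\kappa t_0\Pi V+\kappa TV+J\varepsilon .
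\end{equation}
Let $u_0,u_1,u_2$ be the Gram--Schmidt orthonormalization of $\Pi V,BV,B^2V$. If a step produces the zero vector, take instead any unit vector in the range of $\Pi$ that is orthogonal to the earlier ones and depends only on $X$. This is possible because $\tau>0$ forces $\Tr\Pi\ge3$. Thus $u_1$ is always orthogonal to $1,X$, and $u_2$ to $1,X,GX$.

The following lemma, proved in the Appendix, compares these vectors with the orthonormal matrices $U_0=\Pi/\|\Pi\|_F$, $U_1=Q/s$ and $U_2=R/\tau$. Let $\zeta_k=\max_{j\le k}\|U_j\|_2$.

\begin{lemma}\label{lem:gs}
We have $\zeta_1\le2\lambda/s$ and $\zeta_2\le6\lambda^2/\tau$. If $\zeta_k\to0$ for some $k\in\{1,2\}$, then $1,X,\dots,G^kX$ are linearly independent with probability tending to one. Moreover, for $j\le k$ and any deterministic matrices $F=F_n$,
\[
\|u_j-U_jV/\sigma\|=O_P(\zeta_k),\qquad \|u_j\|_\infty\to_P0,\qquad u_j^TFV=\sigma\langle U_j,F\rangle+O_P(\zeta_k\|F\|_F).
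\]
\end{lemma}
Standard moment bounds and the central limit theorem that we use are recorded in Lemma~\ref{lem:mom} of the Appendix.

\subsection{Ordinary Least Squares Estimation}
We begin with OLS, whose residuals will be needed for inference.
\begin{theorem}\label{thm:ols}
If $\|G\|_F\to\infty$, then
\[
\hat\rho_{OLS}-\rho=\frac{\rho\,\Tr(G^2S^{-1})}{\nu^2+\|GS^{-1}\|_F^2}+O_P\Big(\frac1{\|G\|_F}\Big).
\]
On near-regular graphs the leading term has the sign of $\rho$ and magnitude $\asymp|\rho|$.
\end{theorem}
This extends the bias formula for $\rho$ in Theorem~1 of \citet{wang2025} to irregular networks and to negative peer effects, which they leave open.

\begin{proof}
Here $s\asymp\|G\|_F\to\infty$, so Lemma~\ref{lem:gs} applies with $k=1$. Let $P=u_0u_0^T+u_1u_1^T$ and $v=\kappa TV+J\varepsilon$. With probability tending to one, $M=\Pi-P$ and $MGY=v-Pv$. Since $T$ is orthogonal to $U_0$ and $U_1$,
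\begin{equation}\label{eq:PT}
\|PTV\|=O_P(\zeta_1\tau)=O_P(1).
\end{equation}
Also $\|P\varepsilon\|+\|PJ\varepsilon\|=O_P(1)$. The matrices $T$ and $J$ have bounded spectral norms and Frobenius norms $O(s)$, so Lemma~\ref{lem:mom} yields
\begin{equation}\label{eq:olsmom}
\|MGY\|^2=\sigma_\varepsilon^2(\nu^2+\|J\|_F^2)+O_P(s),\qquad \varepsilon^TMGY=\sigma_\varepsilon^2\Tr J+O_P(s).
\end{equation}
From $B=JS$ we get $\|J\|_F\asymp s$. Replacing $J=\Pi GS^{-1}$ by $GS^{-1}$ changes its trace and its squared Frobenius norm by $O(1)$. As $\Tr G=0$, we have $\Tr(GS^{-1})=\rho\Tr(G^2S^{-1})=O(s^2)$. The expansion follows from $\hat\rho_{OLS}-\rho=\varepsilon^TMGY/\|MGY\|^2$.

On a near-regular graph the eigenvalues $x_i$ of $G$ are real and lie in $[-1,1]$. Hence $\Tr(G^2S^{-1})=\sum_ix_i^2/(1-\rho x_i)\asymp\Tr G^2\asymp n/d$, and the denominator has the same order.
\end{proof}

\subsection{Two-Stage Least Squares Estimation}
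We now state the main result.
\begin{theorem}\label{thm:2sls}
Under Assumptions~\ref{a:err}--\ref{a:net}:
\begin{itemize}
\item[(a)] $\hat\rho-\rho\to_P0$ if and only if $|r|\to\infty$. In that case $\hat\delta-\delta\to_P0$ as well.
\item[(b)] If $|r|/\lambda\to\infty$, then
\[
\Big(\frac{\sigma s}{\sigma_\varepsilon}\big[(\hat\delta-\delta)+\gamma(\hat\rho-\rho)\big],\ \ r(\hat\rho-\rho)\Big)\to_D\cN(0,I_2).
\]
\end{itemize}
\end{theorem}
Combining this with Proposition~\ref{prop:net}(b,c) gives a criterion that depends only on the network.
\begin{cor}\label{cor:tau}
Suppose that $\theta$ is fixed, $\kappa\ne0$ and $\limsup|\rho|\lambda<1$. Then $|r|\asymp\tau$. Thus $\hat\rho$ is consistent if and only if $\tau\to\infty$, and its error then has exact order $1/\tau$.
\end{cor}
The condition on $|\rho|\lambda$ is automatic on regular undirected graphs, where $\lambda\le1$. Section~\ref{sec:relevance} shows that it cannot simply be dropped.

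Theorem~\ref{thm:2sls} needs none of the regularity, triangle or moment convergence assumptions of Theorem~2 in \citet{wang2025}, and it adds the converse. It also separates two requirements. Consistency needs $|r|\gg1$, whereas normality needs only $|r|\gg\lambda$, and $\lambda$ tends to zero on well-mixed networks. In addition, the limit in (b) has full rank: one linear combination of the two effects is estimated with error $1/s$, which may be much smaller than $1/|r|$.

\begin{proof}[Proof of Theorem~\ref{thm:2sls}]
The matrix $Z^TW$ is invertible exactly when $Z$ has full rank and $u_2^TGY\ne0$. On this event the residual $\varepsilon-W(\hat\theta-\theta)$ is orthogonal to $u_2$ and $u_1$. With \eqref{eq:dec} this gives
\begin{align}
u_2^T\varepsilon&=(\hat\rho-\rho)\,u_2^TGY,\label{eq:iv2}\\
u_1^T\varepsilon&=\big[(\hat\delta-\delta)+\gamma(\hat\rho-\rho)\big]u_1^TQV+(\hat\rho-\rho)\,u_1^T(\kappa TV+J\varepsilon).\label{eq:iv1}
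\end{align}

\emph{The first stage.} We claim that, with no condition on the size of $\tau$,
\begin{equation}\label{eq:fs}
u_2^TGY=\sigma_\varepsilon r+u_2^TJ\varepsilon+O_P(\lambda^2)=\sigma_\varepsilon r+O_P(\lambda).
\end{equation}
By \eqref{eq:dec}, $u_2^TGY=\kappa u_2^TTV+u_2^TJ\varepsilon$, and the last term is $O_P(\|J\|_2)=O_P(\lambda)$. It remains to show that $u_2^TTV-\sigma\langle U_2,T\rangle=O_P(\lambda^2)$. It suffices to do so along subsequences on which $\tau/\lambda^2$ either diverges or is bounded. In the first case Lemma~\ref{lem:gs} bounds the difference by $O_P(\zeta_2\|T\|_F)$, which is $O_P(\lambda^2)$ by Proposition~\ref{prop:net}(b). In the second case both terms are small, since $|u_2^TTV|\le\|TV\|=O_P(\tau)$ and $|\langle U_2,T\rangle|\lesssim\tau\lesssim\lambda^2$.

\emph{Part (b).} Since $|r|\lesssim\tau$ and $\lambda\le K$, we have $\tau/\lambda^2\to\infty$ and so $\zeta_2\to0$. By Lemma~\ref{lem:gs} and \eqref{eq:fs}, the estimator exists with probability tending to one and $u_2^TGY=\sigma_\varepsilon r(1+o_P(1))$. The vectors $u_1,u_2$ are orthonormal with uniformly small entries, so
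\[
(u_1^T\varepsilon,\,u_2^T\varepsilon)/\sigma_\varepsilon\to_D\cN(0,I_2).
\]
Equation \eqref{eq:iv2} gives $r(\hat\rho-\rho)=u_2^T\varepsilon/\sigma_\varepsilon+o_P(1)$. Lemma~\ref{lem:gs} also gives $u_1^TQV=\sigma s(1+o_P(1))$ and $u_1^TTV=O_P(\lambda^2)$. The last term of \eqref{eq:iv1} is therefore $O_P(\lambda/|r|)=o_P(1)$, and (b) follows.

\emph{Part (a).} If $|r|\to\infty$, then $s\to\infty$, and (b) gives consistency of both estimators because $\gamma$ is bounded. Conversely, suppose that $r$ is bounded along a subsequence. The variable $u_2^T\varepsilon$ has second moment $\sigma_\varepsilon^2$ and bounded fourth moment. By the Paley--Zygmund inequality, $\PP(|u_2^T\varepsilon|\ge\sigma_\varepsilon/2)\ge c$. By \eqref{eq:fs} there is an $L$ with $\PP(|u_2^TGY|>L)\le c/2$ along the subsequence. Then \eqref{eq:iv2} shows that $|\hat\rho-\rho|\ge\sigma_\varepsilon/(2L)$ with probability at least $c/2$.
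\end{proof}

\begin{remark*}[Group fixed effects]
Suppose that the nodes form groups with no links between them, and that the model and the estimator have one intercept per group. Theorem~\ref{thm:2sls} and Corollary~\ref{cor:tau} remain true when $\Pi$ is replaced by the within-group projection in all definitions, including \eqref{eq:tau}. Their proofs use only that $\Pi$ is an orthogonal projection that removes the intercepts, that $\Pi G\Pi=\Pi G$, and that $\ell=\Tr B/\Tr\Pi$ satisfies $|\ell|\le1\wedge\lambda$. This covers another extension proposed by \citet{wang2025}.
\end{remark*}

\subsection{Conventional Confidence Intervals}
Let $\hat\sigma_\varepsilon^2=\|Y-W\hat\theta\|^2/n$. The usual standard error of $\hat\rho$ is $\hat\sigma_\varepsilon/|u_2^TGY|$. Let $\mathcal I_z$ be the interval of $z$ standard errors around $\hat\rho$, taken to be $\mathbb R$ if $\hat\rho$ is undefined. Its nominal coverage is $2\Phi(z)-1$, where $\Phi$ is the standard normal distribution function.

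\begin{theorem}\label{thm:wald}
\begin{itemize}
\item[(a)] If $|r|/\lambda\to\infty$, then $\PP(\rho\in\mathcal I_z)\to2\Phi(z)-1$, and the first-stage $F$ statistic tends to infinity in probability.
\item[(b)] Suppose that $1\ll\|G\|_F^2\ll n$, and that either $\|R\|_2=o(\tau)$ or the errors are Gaussian given $X$. Then $\liminf\PP(\rho\in\mathcal I_z)\ge2\Phi(z)-1$, whatever the behavior of $r$.
\end{itemize}
\end{theorem}
The condition on $\|G\|_F$ holds on near-regular graphs with $1\ll d\ll n$. Part (b) allows $\kappa=0$, where the instrument is irrelevant. Part (a) shows that a large $F$ statistic does not indicate consistency.

\begin{proof}
By \eqref{eq:iv2}, the absolute $t$-statistic equals $|u_2^T\varepsilon|/\hat\sigma_\varepsilon$. In both parts $u_2^T\varepsilon/\sigma_\varepsilon\to_D\cN(0,1)$, because either $\zeta_2\to0$ or the errors are Gaussian. Also $\|M\varepsilon\|^2/n\to_P\sigma_\varepsilon^2$.

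For (a), the residual is $M\varepsilon-(\hat\rho-\rho)MGY$, and $\|MGY\|\le\|\kappa TV+J\varepsilon\|=O_P(\lambda\sqrt n)$. Since $\lambda(\hat\rho-\rho)=o_P(1)$, we get $\hat\sigma_\varepsilon\to_P\sigma_\varepsilon$. The $F$ statistic is at least $(n-4)(u_2^TGY)^2/\|MGY\|^2$, which diverges by \eqref{eq:fs}.

For (b), the 2SLS residual sum of squares is at least that of OLS. By \eqref{eq:olsmom}, the latter is
\[
\|M\varepsilon\|^2-\frac{(\varepsilon^TMGY)^2}{\|MGY\|^2}=\|M\varepsilon\|^2-O_P(s^2)=n\sigma_\varepsilon^2+o_P(n).
\]
Hence $\hat\sigma_\varepsilon\ge\sigma_\varepsilon-o_P(1)$.
\end{proof}

\section{Degree Thresholds for Consistency}\label{sec:graphs}
In this section the graphs are simple and undirected, and $\theta$ is fixed with $|\rho|<1$.

\subsection{Random Graphs}\label{sec:er}
\begin{theorem}\label{thm:er}
Let $A$ be an Erd\H{o}s--R\'enyi graph with edge probability $p\to p_0\in[0,1)$ and $d=np\gg\log n$. Let Assumptions~\ref{a:err} and~\ref{a:cov} hold given $A$, and let $\xi_1,\xi_2$ be independent standard normal variables.
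\begin{itemize}
\item[(a)] If $\kappa\ne0$ and $p_0=0$, then
\[
\frac{\sqrt n}{d}\,(\hat\delta-\delta,\ \hat\rho-\rho)\to_D\frac{\sigma_\varepsilon\xi_1}{\kappa\sigma}\,(-\beta,\ 1).
\]
\item[(b)] Otherwise, let $\chi=0$ if $\kappa=0$, and $\chi=(\kappa\sigma/\sigma_\varepsilon)\sqrt{(1-p_0)/p_0}$ if $p_0>0$. Then
\[
\sqrt{\frac{1-p}{d}}\,(\hat\rho-\rho)\to_D\frac{\xi_1}{\chi+\sqrt2\,\xi_2}.
\]
\end{itemize}
In particular, $\hat\rho$ is consistent if and only if $\kappa\ne0$ and $d\ll\sqrt n$.
\end{theorem}
This proves the threshold conjectured by \citet{wang2025}, who obtained the rate in (a) for $d\ll\sqrt n$. It also settles their question about the limit. Suppose that $\kappa\ne0$. If $d/\sqrt n$ tends to a positive constant, then $\hat\rho-\rho$ has a nondegenerate normal limit. If $\sqrt n\ll d\ll n$, the error diverges but is still normal after rescaling. A non-normal limit appears only when $d\asymp n$.

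\begin{proof}
Let $\omega=\sqrt{(1-p)/d}$ and $H=(A-\E A)/(d\omega)$. We use three known facts, each valid with probability tending to one.
\begin{itemize}
\item $\max_i|d_i/d-1|=o(1)$, by the Chernoff bound.
\item $\|A-\E A\|_2=O(\sqrt d)$ when $d\gtrsim\log n$ \citep[Theorem~5.2]{lei2015}. Thus $\|H\|_2=O(1)$.
\item When $np(1-p)\to\infty$, the empirical spectral distribution of $H$ is within $o(1)$ of the semicircle law on $[-2,2]$ in L\'evy distance \citep{bai2010,tran2013}.
\end{itemize}
It suffices to prove the theorem along deterministic sequences with these properties. The norm bounds of Assumption~\ref{a:net} hold along them.

Let $H_0=\Pi H\Pi$. It differs from $H$ by a bounded matrix of rank at most two. Hence $\frac1n\Tr H_0^j$ tends to $1,2,5$ for $j=2,4,6$, and to zero for odd $j$. Let $D=\mathrm{diag}(d_i)$. Since $(\E A)\Pi=-p\Pi$,
\[
B/\omega=\Pi\,(dD^{-1})\Big(H-\frac{1}{n\omega}I\Big)\Pi=H_0+o(1),
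\]
where matrix errors are in spectral norm. It follows that $\lambda\asymp\omega\to0$, and that $Q/\omega$ and $J/\omega$ also equal $H_0+o(1)$. Projecting $B^2$ off $\Pi$ and $Q$ and using the second and third moments gives $R/\omega^2=H_0^2-\Pi+o(1)$. With the fourth moment and Proposition~\ref{prop:net}(a,c),
\[
s\sim\sqrt n\,\omega,\qquad \tau\sim\sqrt n\,\omega^2,\qquad r=\frac{\kappa\sigma}{\sigma_\varepsilon}\sqrt n\,\omega^2(1+o(1)),\qquad\gamma\to\beta .
\]
Note that $\sqrt n\,\omega=\sqrt{(1-p)/p}$. In case (a) we thus have $|r|/\lambda\to\infty$ and $|r|\ll s$, and Theorem~\ref{thm:2sls}(b) gives the claim.

In case (b), $r/\omega\to\chi$. Let $w=J^Tu_2/\omega$. As $\zeta_2\lesssim n^{-1/2}$, Lemma~\ref{lem:gs} gives, with errors in Euclidean norm,
\[
u_2=\frac{(H_0^2-\Pi)V}{\sigma\sqrt n}+o_P(1),\qquad w=\frac{(H_0^3-H_0)V}{\sigma\sqrt n}+o_P(1).
\]
By Lemma~\ref{lem:mom}, $\|w\|^2\to_P5-2\cdot2+1=2$, $u_2^Tw\to_P0$ and $\|w\|_\infty\to_P0$. Therefore $(u_2^T\varepsilon,w^T\varepsilon)/\sigma_\varepsilon\to_D(\xi_1,\sqrt2\xi_2)$. The first equality in \eqref{eq:fs} reads $u_2^TGY/\omega=\sigma_\varepsilon\chi+w^T\varepsilon+o_P(1)$. Its limit is almost surely nonzero, so the estimator exists with probability tending to one, and \eqref{eq:iv2} completes the proof.
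\end{proof}

\subsection{Connected Graphs}
Random graphs are not the worst case. \citet{bramoulle2009} observe that one intransitive triple makes $I,G,G^2$ linearly independent. The next result is a sharp quantitative form of this observation for connected graphs.

\begin{theorem}\label{thm:conn}
Every connected graph with maximum degree $\Delta$ and $n\ge2(\Delta^2+1)$ nodes satisfies
\[
\tau^2\ge\frac{n}{200\,\Delta^3}.
\]
Conversely, for all $d,k\ge2$ there is a connected $d$-regular graph on $n=k(d+1)$ nodes with $\tau^2\le64\,n/d^3$.
\end{theorem}
Suppose that $\kappa\ne0$. By Corollary~\ref{cor:tau}, 2SLS has error $O_P(\sqrt{d^3/n})$ on every sequence of connected regular graphs with $d\ll n^{1/3}$. It is inconsistent on the graphs of the converse when $d\gtrsim n^{1/3}$. For irregular connected graphs satisfying Assumption~\ref{a:net} and $\Delta\ll n^{1/3}$, the estimator of Section~\ref{sec:minimax} has error $O_P(\sqrt{\Delta^3/n})$.

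\begin{proof}
Write $R=\Pi E$ with $E=G^2-bG-aI$. Each column of $E$ has at most $\Delta^2+1\le n/2$ nonzero entries. By Cauchy--Schwarz, centering removes at most half of its squared norm, so $\tau^2\ge\frac12\|E\|_F^2$. Put $\|E\|_F^2=\phi n/\Delta^3$. We show that $\phi\ge1/100$ by bounding $b$ from both sides. Let $x_i$ and $y_i$ be the norms of the $i$-th row and column of $E$. The averages of $x_i^2$ and $y_i^2$ both equal $\phi/\Delta^3$.

\emph{Lower bound on $b$.} If $j\ne i$ is not adjacent to $i$, then $E_{ij}=(G^2)_{ij}$ is either zero or at least $\Delta^{-2}$, so $E_{ij}\le\Delta^2E_{ij}^2$. Summing row $i$ of $G^2$ gives
\[
1\le(G^2)_{ii}+b+\sqrt\Delta\,x_i+\Delta^2x_i^2 .
\]
By connectivity, every edge $\{i,j\}$ has $d_i+d_j\ge3$. Summing over edges,
\[
\Tr G^2=\sum_{\{i,j\}}\frac2{d_id_j}\le\frac23\sum_{\{i,j\}}\Big(\frac1{d_i}+\frac1{d_j}\Big)=\frac{2n}3 .
\]
Averaging over $i$ yields $\frac13\le b+\sqrt\phi+\phi$.

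\emph{Upper bound on $b$.} The graph is connected and $n>\Delta+1$, so each node $i$ starts a path $i,k,j$ with $j\ne i$ not adjacent to $i$. Fix one such path for each $i$, and write $k=k(i)$. Let $w_{ij}=d_i(G^2)_{ij}$, which is the sum of $1/d_l$ over the common neighbors $l$ of $i$ and $j$.

Consider a common neighbor $l$ of $k$ and $j$. Necessarily $l\ne i$. If $l$ is adjacent to $i$, it is counted in $w_{ij}=d_iE_{ij}\le\Delta x_i$. If not, then $E_{li}\ge1/(d_ld_k)$, so $1/d_l\le\Delta^3E_{li}^2$. Hence $w_{kj}\le\Delta x_i+\Delta^3y_i^2$, and
\[
b=w_{kj}-d_kE_{kj}\le\Delta x_i+\Delta^3y_i^2+\Delta x_{k(i)} .
\]
Each node occurs as $k(i)$ at most $\Delta$ times, so the average of $x_{k(i)}^2$ is at most $\phi/\Delta^2$. Averaging over $i$ yields $b\le2\sqrt\phi+\phi$. The two bounds give $\frac13\le3\sqrt\phi+2\phi$, which forces $\phi\ge1/100$.

\emph{Sharpness.} Let $A_0$ be the adjacency matrix of $k$ disjoint cliques of size $d+1$. Delete one edge $\{i_t,j_t\}$ from clique $t$ and add the edges $\{j_t,i_{t+1}\}$, with $t$ taken modulo $k$. The resulting graph $A=A_0+A_1$ is connected and $d$-regular, with $\|A_1\|_F^2=4k$ and $\|A_1\|_2\le2$. Since $A_0^2=(d-1)A_0+dI$,
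\[
d^2\tau\le\|A^2-(d-1)A-dI\|_F=\|A_0A_1+A_1A_0+A_1^2-(d-1)A_1\|_F\le2(3d+1)\sqrt k .
\]
Thus $\tau^2\le64k/d^2\le64n/d^3$.
\end{proof}

\subsection{Regular Graphs and Codegrees}
On a $d$-regular graph, $d^2\tau$ is the distance from $A^2$ to the span of $I$, $A$ and $11^T-I-A$. These three matrices have disjoint supports, and $A^2$ has constant diagonal. Let $c_{ij}$ be the number of common neighbors of $i$ and $j$, and let $\bar c_1$ and $\bar c_0$ be its averages over adjacent and non-adjacent pairs. Then
\[
d^4\tau^2=\sum_{A_{ij}=1}(c_{ij}-\bar c_1)^2+\sum_{A_{ij}=0,\ i\ne j}(c_{ij}-\bar c_0)^2 .
\]
In particular, $\tau$ vanishes exactly on strongly regular graphs, including unions of equal cliques. The instrument draws its strength from variation in codegrees, and this is compatible with having many triangles.

As an example, join each of $n$ points on a circle to its $d$ nearest points, where $d$ is even and $4\le d<n/2$. An edge of length $t\le d/2$ has codegree $d-1-t$, so the first sum has order $nd^3$. Together with $\tau\le s$, this gives $\tau^2\asymp n/d$. If $\kappa\ne0$, 2SLS therefore has error of order $\sqrt{d/n}$ on ring lattices for all $d\ll n$.

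\subsection{Instrument Relevance Condition}\label{sec:relevance}
On irregular graphs, $G^2X$ can be irrelevant even when $\tau$ is large. This is why Theorem~\ref{thm:2sls} is stated in terms of $r$.
\begin{prop}\label{prop:ex}
There is a near-regular sequence with $d\asymp\sqrt n$ and $\tau^2\asymp n/d$ on which $\hat\rho$ is inconsistent at $\rho=101/106$, for all $\alpha,\beta,\delta$.
\end{prop}
\begin{proof}
Let $N=37k$ with $k\to\infty$. Take $k$ copies of the complete bipartite graph $K_{N,6N}$, together with one $N\times N$ grid in which two cells are adjacent when they share a row or a column. All degrees are of order $k$, and $n\asymp k^2$. Put $F=G^2S^{-1}$.

On the grid, $G$ is symmetric with eigenvalues $1$, $\frac{N-2}{2N-2}$ and $-\frac1{N-1}$, of multiplicities $1$, $2N-2$ and $(N-1)^2$. On each bipartite component, $\|G\|_F^2=37/6$, $\|G^2\|_F^2=2$, $\langle G,G^2\rangle=0$ and $F=(G^2+\rho G)/(1-\rho^2)$. Up to errors of $O(1)$, the whole graph therefore has $\|G\|_F^2=74k/3$, $\langle G,G^2\rangle=37k/4$, and
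\[
\langle G,F\rangle=\frac{37k}{2(2-\rho)}+\frac{37\rho k}{6(1-\rho^2)},\qquad
\langle G^2,F\rangle=\frac{37k}{4(2-\rho)}+\frac{2k}{1-\rho^2}.
\]
These matrices have bounded spectral norms and traces $O(k)$. Multiplying by $\Pi$ and projecting off $\Pi$ thus changes the inner products by $O(1+k^2/n)=O(1)$. Consequently
\[
\langle R,T\rangle=\langle G^2,F\rangle-\tfrac38\langle G,F\rangle+O(1)=\frac{(101-106\rho)\,k}{16(2-\rho)(1-\rho^2)}+O(1).
\]
At $\rho=0$ this gives $\tau^2\asymp k$. At $\rho=101/106$ it gives $r\to0$, and Theorem~\ref{thm:2sls}(a) applies.
\end{proof}

\section{Optimal Estimation with Correlated Errors}\label{sec:minimax}
One reason to use instruments is that friends may share unobserved shocks. We therefore replace Assumption~\ref{a:err} by the weaker condition
\begin{equation}\label{eq:corr}
\E[\varepsilon\mid X]=0,\qquad \E[\varepsilon\varepsilon^T\mid X]\preceq\sigma_\varepsilon^2I .
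\end{equation}
Let $\mathcal P(\eta)$ be the class of models \eqref{eq:model} that satisfy \eqref{eq:corr} and $\|\theta-\theta_0\|\le\eta$, for a given center $\theta_0$. Let $P_m$ be the projection onto the span of $MG^2X,\dots,MG^mX$. The 2SLS estimator with instruments $1,X,\dots,G^mX$ is
\[
\hat\rho_m=\frac{(GY)^TP_mY}{\|P_mGY\|^2}.
\]

\begin{theorem}\label{thm:minimax}
Let Assumption~\ref{a:cov} hold, let $\theta_0$ satisfy Assumption~\ref{a:net}, and evaluate $\kappa$ and $\nu$ at $\theta_0$.
\begin{itemize}
\item[(a)] There is a $c>0$ such that, for every $n$, every $0<\eta\le c$ and every estimator $\tilde\rho$,
\[
\sup_{\mathcal P(\eta)}\PP\big(|\tilde\rho-\rho|\ge c\,(\eta\wedge\nu^{-1})\big)\ge\tfrac14 .
\]
\item[(b)] Suppose that $\theta_0$ is fixed, $\kappa\ne0$ and $\tau\to\infty$. Define
\[
\mathcal R_{n,L}(\tilde\rho)=\sup_{\mathcal P(\tau^{-1/2})}\E\big[\nu^2(\tilde\rho-\rho)^2\wedge L\big].
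\]
Then $\lim_{L\to\infty}\liminf_n\inf_{\tilde\rho}\mathcal R_{n,L}(\tilde\rho)=1$. If $1\ll m\ll\tau$, then $\limsup_n\mathcal R_{n,L}(\hat\rho_m)\le1$ for every $L$.
\item[(c)] If in addition $\limsup|\rho_0|\lambda\le k<1$, then $\limsup_n\mathcal R_{n,L}(\hat\rho)\le1/(1-k^2)$ for every $L$.
\end{itemize}
\end{theorem}
Recall that $\nu\asymp|\kappa|\tau$. By (a), no estimator is uniformly consistent near $\theta_0$ when $\tau$ is bounded. The thresholds of Section~\ref{sec:graphs} are thus limits for all estimators under \eqref{eq:corr}. By (b), extra lags repair the failure in Proposition~\ref{prop:ex}. By (c), they improve the risk by at most a factor $1/(1-\rho_0^2)$ on regular graphs. On random graphs with $\log n\ll d\ll\sqrt n$ we have $\lambda\to0$, and ordinary 2SLS already attains the optimal constant.

\begin{proof}
\emph{A least favorable family.} Evaluate all network quantities at $\theta_0$, and put $\mu'=(\alpha_0+\mu(\beta_0+\delta_0))/(1-\rho_0)$. Consider the line $\theta_h=\theta_0+h\dot\theta$, with bounded direction
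\[
\dot\theta=\big(\mu(\kappa t_0+\gamma)-\mu',\ -\kappa t_0,\ -\gamma,\ 1\big).
\]
Let $S_h=I-\rho_hG$ and $y_h=S_h^{-1}(\alpha_h1+X\beta_h+GX\delta_h)$. Since $Gy_0=\mu'1+\beta_0GV+\kappa G^2S_0^{-1}V$, we have
\[
S_h(y_h-y_0)=hg,\qquad g=\kappa\tilde TV,\qquad \tilde T=G^2S_0^{-1}-t_1G-t_0I .
\]
Here $\Pi\tilde T=T$ and $\|\tilde T\|_2\lesssim1$, so $\E\|g\|^2=\sigma_\varepsilon^2\nu^2+O(1)$.

Let $e\sim\cN(0,vI)$ be independent of $X$, with $v=\sigma_\varepsilon^2/(1+\eta K^2)^2$. Under $\theta_h$ take
\[
\varepsilon=S_hS_0^{-1}e=(I-hGS_0^{-1})e .
\]
This model belongs to $\mathcal P(\eta)$ whenever $|h|\|\dot\theta\|\le\eta$. It has $Y=y_h+S_0^{-1}e$, so the covariance of $Y$ given $X$ does not depend on $h$. Given $X$, observing $Y$ is equivalent to observing
\begin{equation}\label{eq:shift}
S_0(Y-y_0)=hS_0S_h^{-1}g+e,\qquad\text{where }\|S_0S_h^{-1}-I\|_2\lesssim|h| .
\end{equation}

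\emph{Part (a).} By \eqref{eq:shift}, the Kullback--Leibler divergence between the laws at $h$ and $0$ is at most $Ch^2(\nu^2+1)$. Take $h$ to be a small constant multiple of $\eta\wedge\nu^{-1}$, so that the divergence is at most $1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. Under one of the two laws, any estimator must then err by at least $h/2$ with probability at least $1/4$.

\emph{Lower bound in (b).} With $\eta=\tau^{-1/2}$ we have $v\to\sigma_\varepsilon^2$, and $\|g\|/(\sigma_\varepsilon\nu)\to_P1$ by Lemma~\ref{lem:mom}. For bounded $t$, the model with $h=t/\nu$ eventually lies in $\mathcal P(\eta)$. By \eqref{eq:shift}, its log-likelihood ratio against $h=0$ is $t\xi_n-t^2/2+o_P(1)$ under $h=0$, with $\xi_n\to_D\xi\sim\cN(0,1)$. The local asymptotic minimax theorem \citep{hajek1972,lecam2000} states that for such a family, and any bounded symmetric loss $f$ that is nondecreasing on $[0,\infty)$,
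\[
\lim_{b\to\infty}\liminf_n\inf_{\tilde t}\sup_{|t|\le b}\E_tf(\tilde t-t)\ge\E f(\xi).
\]
Apply it with $f(x)=x^2\wedge L$ and let $L\to\infty$.

\emph{Upper bound in (b).} Take any sequence of models in $\mathcal P(\tau^{-1/2})$, and now evaluate all quantities at its parameters. Assumption~\ref{a:net} eventually holds with $2K$ in place of $K$. By Proposition~\ref{prop:net}(b,d), $\nu$ changes only by a factor $1+o(1)$.

By \eqref{eq:dec}, $P_mGY=z+P_mJ\varepsilon$ with $z=\kappa P_mTV$. Proposition~\ref{prop:net}(d) shows that $TV$ lies within $O_P(\tau/m)$ of the span of the instruments. By \eqref{eq:PT}, its projection on $1,X,GX$ has norm $O_P(1)$. Hence $\|z-\kappa TV\|=o_P(\tau)$, and Lemma~\ref{lem:mom} gives $\|z\|=\sigma_\varepsilon\nu(1+o_P(1))$. The same lemma gives $\|P_m\varepsilon\|+\|P_mJ\varepsilon\|=O_P(\sqrt m)$. Since $m\ll\nu$,
\[
\nu(\hat\rho_m-\rho)=\nu\,\frac{z^T\varepsilon+O_P(m)}{\|z\|^2(1+o_P(1))}=\frac{z^T\varepsilon}{\sigma_\varepsilon\|z\|}+o_P(1).
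\]
By \eqref{eq:corr} the leading term has second moment at most one. The loss is bounded and Lipschitz, so the claim follows.

\emph{Part (c).} The proof of \eqref{eq:fs} uses no property of the errors beyond \eqref{eq:corr}. Along any sequence of models as above, Proposition~\ref{prop:net}(c) gives $\liminf r^2/\nu^2\ge1-k^2$. Thus $r(\hat\rho-\rho)=u_2^T\varepsilon/\sigma_\varepsilon+o_P(1)$, and we conclude as in (b).
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have characterized when two-stage least squares is consistent in the linear-in-means model with i.i.d.\ covariates. The best attainable rate under correlated errors is set by $\tau$, which can be computed from the network before any outcomes are collected. Consistency is lost at degree $n^{1/3}$ on the worst connected regular graphs, at $n^{1/2}$ on random graphs, and only at order $n$ on ring lattices. Conventional intervals can remain valid after consistency is lost, so their width is more informative than the first-stage $F$ statistic.

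Some questions remain. Our assumptions exclude hubs that make $\|G\|_2$ diverge, for which the first stage may depend on a few individual covariates. We have also treated only one covariate, independent of the network. Finally, our lower bounds allow arbitrary error correlation within \eqref{eq:corr}. It would be useful to know how much must be assumed about this correlation before rates faster than $1/\tau$ become possible.

\appendix
\section{Appendix}
\subsection{Auxiliary Results}
\begin{lemma}\label{lem:mom}
Let Assumption~\ref{a:cov} hold. Let $F$ be a deterministic matrix, and let the vectors $w,w_1,w_2$ and the orthogonal projection $P$ be functions of $X$.
\begin{itemize}
\item[(a)] $V^TFV=\sigma^2\Tr F+O_P(\|F\|_F)$, $\E\|FV\|^2=\sigma^2\|F\|_F^2$ and $\E\|FV\|_\infty^4\lesssim\|F\|_2^2\|F\|_F^2$.
\item[(b)] Under \eqref{eq:corr}, $\E[(w^T\varepsilon)^2\mid X]\le\sigma_\varepsilon^2\|w\|^2$ and $\E[\|PF\varepsilon\|^2\mid X]\le\sigma_\varepsilon^2\|F\|_2^2\,\mathrm{rank}(P)$.
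\item[(c)] Under Assumption~\ref{a:err}, $\varepsilon^TF\varepsilon=\sigma_\varepsilon^2\Tr F+O_P(\|F\|_F)$ and $\E[(w^T\varepsilon)^4\mid X]\lesssim\|w\|^4$. If moreover $\|w_j\|_\infty\to_P0$ and $w_i^Tw_j\to_P\Sigma_{ij}$ for a constant matrix $\Sigma$, then $(w_1^T\varepsilon,w_2^T\varepsilon)\to_D\cN(0,\sigma_\varepsilon^2\Sigma)$.
\end{itemize}
\end{lemma}
\begin{proof}
The terms of
\[
V^TFV-\sigma^2\Tr F=\sum_iF_{ii}(V_i^2-\sigma^2)+\sum_{i<j}(F_{ij}+F_{ji})V_iV_j
\]
are uncorrelated, so the variance is $O(\|F\|_F^2)$. Expanding the fourth power gives $\E(f^TV)^4\lesssim\|f\|^4$ for any deterministic vector $f$. Summing over the rows of $F$, each of norm at most $\|F\|_2$, completes (a). Part (b) follows from $\|PF\|_F^2\le\|F\|_2^2\,\mathrm{rank}(P)$. The moment bounds in (c) are proved as in (a). The limit follows from Lyapunov's theorem given $X$ and the Cram\'er--Wold device, because $\sum_iw_i^4\le\|w\|_\infty^2\|w\|^2$.
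\end{proof}

\subsection{Proofs for Section~\ref{sec:model}}
\begin{proof}[Proof of Proposition~\ref{prop:net}]
We first record some consequences of Assumption~\ref{a:net}. The Neumann series shows that $(I-|\rho|G)^{-1}$ dominates $S^{-1}$ entrywise in absolute value, and that its square dominates $(m+1)|\rho|^mG^m$. It also has the eigenvalue $1/(1-|\rho|)$. Hence
\begin{equation}\label{eq:neumann}
\|S^{-1}\|_2\le K,\qquad\|(\rho G)^m\|_2\le\frac{K^2}{m+1},\qquad1-|\rho|\ge\frac1K .
\end{equation}
If $|\rho'-\rho|\le1/(2K^2)$, a Neumann expansion gives $\|(I-|\rho'|G)^{-1}\|_2\le2K$. Note also that $|\ell|\le1\wedge\lambda$. For a polynomial $f$ we write $f(B)=\Pi f(G)$.

\emph{Part (a).} We have $s^2=\|G\|_F^2-\|G^T1\|^2/n-1/(n-1)$ and $\|Q\|_2\le2\lambda$. Since $R=(BQ)^\perp$, we get $\tau\le\lambda s$ and $R=BQ-c_1Q-c_0\Pi$, where
\[
|c_1|=\frac{|\langle BQ,Q\rangle|}{s^2}\le\lambda,\qquad|c_0|=\frac{|\Tr(BQ)|}{\Tr\Pi}\le2\lambda^2 .
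\]
Thus $\|R\|_2\le6\lambda^2$, and $R=B^2-bB-a\Pi$ with $|b|\le2\lambda$ and $|a|\le3\lambda^2$. Next, multiplication by $S$ verifies the identity
\begin{equation}\label{eq:id1}
B^2S^{-1}=\frac{\ell^2}{1-\rho\ell}\,\Pi+F_1S^{-1},\qquad F_1=Q\Big(B+\frac{\ell}{1-\rho\ell}\,\Pi\Big).
\end{equation}
As $\|F_1\|_F\lesssim\lambda s$, we obtain $|t_1|=|\langle F_1S^{-1},Q\rangle|/s^2\lesssim\lambda$. Then $t_0=\Tr(B^2S^{-1})/\Tr\Pi-t_1\ell$ and $\|T\|_2$ are bounded.

\emph{Upper bound in (b), and part (d).} Let $q=1-b\rho-a\rho^2$. Multiplication by $S$ also verifies
\begin{equation}\label{eq:id2}
qB^2S^{-1}=RS^{-1}+(b+a\rho)B+a\Pi,\qquad\text{so that}\qquad qT=(RS^{-1})^\perp .
\end{equation}
Take the inner product of the first identity with $\rho Q/s^2$ and use $\rho(b+a\rho)=1-q$. This gives
\[
1=q(1+\rho t_1)-\frac{\rho\langle RS^{-1},Q\rangle}{s^2}\le C|q|+\frac{K\tau}{s}.
\]
So either $|q|\ge1/(2C)$ or $s\le2K\tau$. Put $F=R/q$ in the first case and $F=F_1$ in the second. By \eqref{eq:id1} and \eqref{eq:id2}, in both cases
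\[
T=(FS^{-1})^\perp,\qquad F\in\spn\{\Pi,B,B^2\},\qquad\|F\|_F\lesssim\tau .
\]
This proves $\|T\|_F\lesssim\tau$. Truncating the series for $S^{-1}$ after the power $m-2$ leaves the remainder $F(\rho G)^{m-1}S^{-1}$, whose Frobenius norm is $O(\tau/m)$ by \eqref{eq:neumann}. The function $q$ has a bounded derivative in $\rho$, so the same choice of $F$ is valid on an interval of constant length around $\rho$. On that interval the derivative of $FS^{-1}$ has Frobenius norm $O(\tau)$. This proves (d).

\emph{Lower bound in (b).} We have $TS=f(B)$ with $f(x)=x^2-(t_1x+t_0)(1-\rho x)$. Expand
\[
f(x)=e_2(x^2-bx-a)+e_1(x-\ell)+e_0 .
\]
The linear functional that maps $x^2,x,1$ to $1,\rho,\rho^2$ takes the value $1$ at $f$. Hence $1=e_2q+e_1(\rho-\rho^2\ell)+e_0\rho^2$, which implies $e_0^2+e_1^2+e_2^2\gtrsim1$. By orthogonality and $\tau\lesssim s\lesssim\|\Pi\|_F$,
\[
(1+K)^2\|T\|_F^2\ge\|TS\|_F^2=e_2^2\tau^2+e_1^2s^2+e_0^2\|\Pi\|_F^2\gtrsim\tau^2 .
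\]

\emph{Part (c).} Let $R'=RS^{-1}$. Then $R'-R=\rho R'B$, so $\|R'-R\|_F\le|\rho|\lambda\|R'\|_F$. Squaring gives
\[
2\langle R,R'\rangle\ge\tau^2+(1-\rho^2\lambda^2)\|R'\|_F^2\ge2\sqrt{1-\rho^2\lambda^2}\;\tau\|R'\|_F>0 .
\]
By \eqref{eq:id2}, $q\langle R,T\rangle=\langle R,R'\rangle$, so $q\ne0$. The same holds at every point between $0$ and $\rho$, and $q=1$ at $0$, so $q>0$. The first claim now follows from $q\|T\|_F\le\|R'\|_F$. If $\lambda\to0$, then $q\to1$ and $\|R'-R\|_F=o(\tau)$, which gives the second.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}
\begin{proof}[Proof of Lemma~\ref{lem:gs}]
The bounds on $\zeta_1$ and $\zeta_2$ follow from Proposition~\ref{prop:net}(a) and $s\le2\lambda\|\Pi\|_F$. Let $v_j=U_jV/\sigma$. Since $\|U_j^TF\|_F\le\zeta_k\|F\|_F$, Lemma~\ref{lem:mom}(a) gives
\begin{equation}\label{eq:vj}
v_j^TFV=\sigma\langle U_j,F\rangle+O_P(\zeta_k\|F\|_F),\qquad\E\|v_j\|_\infty^4\lesssim\zeta_k^2 .
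\end{equation}
Taking $F=U_i$ shows that the Gram matrix of $v_0,\dots,v_k$ is $I+O_P(\zeta_k)$. These vectors are orthogonal to $1$, and they arise from $\Pi X,\dots,\Pi G^kX$ by a triangular transformation with positive diagonal. This proves the linear independence, and shows that their Gram--Schmidt orthonormalization is $u_0,\dots,u_k$. The Gram--Schmidt coefficients are smooth functions of the Gram matrix near the identity, so
\[
u_j=v_j+\sum_{i\le j}O_P(\zeta_k)\,v_i .
\]
The remaining claims follow from \eqref{eq:vj} and $|\langle U_i,F\rangle|\le\|F\|_F$.
\end{proof}

\end{document}
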